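# The Worst-Case Accuracy of the Naïve Bayes Classifier with Binary Features Collapses at Dependency 2/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how inaccurate the Naïve Bayes classifier (NB) can be for two equiprobable classes and $n$ binary features, when it is given the exact marginals and Yule's statistic satisfies $|Q|\le q$ for every pair of features in each class. As $n$ grows, the worst-case accuracy is $\Theta(n^{-2})$ for all $q\le 2/n$, pairwise independence included, and $n^{-\Theta(n)}$ for all $q\ge 2/(n-42)$. Without any restriction on $Q$, we express it exactly through the largest range needed to represent a threshold function.

**Keywords**

Pattern recognition; Naïve Bayes classifier; Q statistic; Pairwise independence; Threshold functions

## I. Introduction

The Naïve Bayes classifier models each class by the product of its marginal distributions, and often performs well when that model is wrong [5, 8]. Let $\mathbf x\in\{0,1\}^n$ be the feature vector, and let $P$ and $R$ be the probability mass functions (pmfs) of two equiprobable classes $\omega_1$ and $\omega_2$. NB computes the score

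$$L(\mathbf x)=\sum_{j=1}^n\log\frac{P(x_j)}{R(x_j)} \tag{1}$$

and chooses $\omega_1$ if $L(\mathbf x)>0$, and $\omega_2$ otherwise. Among the known results on the effect of dependency, four are relevant here.

- The amount of dependency is a poor predictor of the NB error [5, 14].
- For two features and equiprobable classes, equal class-conditional covariances make NB optimal [10].
- The loss of NB can be bounded through the discrepancy between the full joint pmfs and their product approximations [6].
- Under suitable Ising models, the NB error stays bounded away from zero as $n$ grows, while the Bayes error vanishes [2].

Our starting point is the study of Kuncheva and Hoare [11]. For two features that are independent in one class, they proved that NB errs on at most three of the four feature vectors, and bounded its excess error in terms of Yule's $Q$. For many features they examined pairwise dependency measures experimentally. This suggests the following question: *if every pairwise $Q$ is small, how much must NB get right?*

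Let $A(n,q)$ be the infimum of the NB accuracy when $|Q|\le q$ for all pairs of features in both classes. Table I gives the answer. Tightening the bound on $|Q|$ from $2/n$ to zero improves the guarantee by at most a constant factor. Relaxing it by a factor of only $1+O(1/n)$ makes the guarantee superexponentially small.

TABLE I. Worst-case accuracy of NB for two equiprobable classes

| Bound on pairwise dependency | Worst-case accuracy | Valid for |
|---|---|---|
| $0\le q\le 2/n$ | $1/(1536n^2)\le A\le 72/n^2$ | $n\ge16$ |
| $2/(n-42)\le q\le1$ | $(n+1)^{-(n+3)/2}\le A\le (n/32)^{-n/8192}$ | $n\ge4096$ |
| $q=1$ (no restriction) | $A=1/(W_n+1)=n^{-n/2+o(n)}$, with $W_n$ as in Section II-C | $n\ge2$ |

Related extremal problems have been studied for the majority vote [12] and for threshold functions of bits with limited independence [3, 4, 7]. The results of [4, 7] show that a sufficiently high order of independence imitates full independence. Here only pairs are constrained, and the marginals are arbitrary. The size of the weights of threshold functions was determined by Muroga [13], Håstad [9], and Alon and Vũ [1]. Sherstov [15] constructed a threshold function that separates, up to exponentially small error, two distributions with the same low-order moments. That work does not require nearly independent features, and we determine how this requirement changes the answer.

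Section II reduces the problem to equal marginals and solves the unrestricted case. Section III treats $q\le2/n$, Section IV proves the collapse, and Section V concludes.

## II. Worst-case accuracy for two classes and n binary features

### A. Dependencies between features

Let $a,b,c,d$ be the probabilities of $00,01,10,11$ for a pair of features. Yule's statistic is $Q=(ad-bc)/(ad+bc)$. Call a pmf *$q$-dependent* if

$$|ad-bc|\le q\,(ad+bc) \tag{2}$$

for every pair. Thus $0$-dependent means pairwise independent. Swapping the two values of a feature does not affect (2).

A classifier $f:\{0,1\}^n\to\{0,1\}$, where $f=1$ stands for $\omega_1$, has accuracy

$$\operatorname{acc}(f;P,R)=\tfrac12\big(P(f=1)+R(f=0)\big).$$

Formally, $A(n,q)$ is the infimum of the NB accuracy over strictly positive $q$-dependent pmfs $P$ and $R$. It is nonincreasing in $q$. It is also nonincreasing in $n$, because an independent fair feature can be added to both classes.

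Let $E$ be the NB error and $E_B$ the Bayes error. Reversing all NB decisions shows that $E_B\le1-E$. Hence the excess error $\Delta E=E-E_B$ studied in [11] satisfies, over the same problems,

$$1-2A(n,q)\le\sup\Delta E\le1-A(n,q). \tag{3}$$

**Lemma 1.** Passing the features through independent binary channels preserves $q$-dependence.

*Proof.* Consider one channel at a time. It replaces the rows $(a,b)$ and $(c,d)$ by $(a',b')=\alpha(a,b)+\beta(c,d)$ and $(c',d')=\gamma(a,b)+\delta(c,d)$, with nonnegative coefficients. Then

$$a'd'-b'c'=(\alpha\delta-\beta\gamma)(ad-bc),\qquad a'd'+b'c'\ge(\alpha\delta+\beta\gamma)(ad+bc),$$

so (2) is preserved. ∎

### B. Reduction to equal marginals

A *threshold function* is the indicator of $\{\ell>0\}$ for an affine function $\ell$. By (1), NB is a threshold function.

**Lemma 2.** (a) Let $f$ be the NB classifier of strictly positive $q$-dependent pmfs $P,R$. There is a strictly positive $q$-dependent pmf $P'$, with the same marginals as $R$, such that $\operatorname{acc}(f;P',R)\le\operatorname{acc}(f;P,R)$.

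(b) Let $P,R$ be $q$-dependent pmfs, possibly with zeros, with common marginals $p_j=\Pr(x_j=1)\in(0,1)$. Suppose that $\ell(\mathbf x)=\sum_jw_j(x_j-p_j)$ has no zero on their supports. Then

$$A(n,q)\le\tfrac12\big(P(\ell>0)+R(\ell<0)\big).$$

*Proof.* (a) Recode the features so that $p_j=P(x_j=1)\ge r_j=R(x_j=1)$. Then $f$ is nondecreasing in each feature. Draw $\mathbf x$ from $P$, and independently change each $x_j=1$ to $0$ with probability $1-r_j/p_j$. The resulting pmf $P'$ is strictly positive, has marginals $r_j$, and is $q$-dependent by Lemma 1. Monotonicity gives $P'(f=1)\le P(f=1)$.

(b) Fix a small $\eta>0$. Independently, with probability $\eta$, replace each feature by a fresh bit. Give this bit mean $p_j+\eta w_jp_j(1-p_j)$ in class $\omega_1$ and mean $p_j$ in class $\omega_2$. The new pmfs are strictly positive and $q$-dependent. Their NB score is

$$\sum_j\log\big(1+\eta^2w_j(x_j-p_j)\big)=\eta^2\ell(\mathbf x)+O(\eta^4).$$

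For small $\eta$, it has the sign of $\ell$ on the original supports. The new pmfs converge to $P$ and $R$ as $\eta\to0$, which proves the claim. ∎

### C. Unrestricted dependency

For a threshold function $f$, put $\sigma=2f-1$ and

$$W(f)=\min\Big\{\max_{\mathbf x}|\ell(\mathbf x)|:\ \ell\text{ affine},\ \sigma\ell\ge1\text{ everywhere}\Big\}. \tag{4}$$

Let $W_n$ be the maximum of $W(f)$ over the threshold functions of $n$ features. A conjunction of two features has $W=3$, because $\ell(00)=\ell(01)+\ell(10)-\ell(11)\le-3$ and $\ell=2x_1+2x_2-3$ is feasible. Up to recoding and negation, the other threshold functions of two features are constants and single features. Hence $W_2=3$.

**Theorem 1.** For $n\ge2$,

$$A(n,1)=\frac1{W_n+1}.$$

In particular, $A(2,1)=1/4$, $A(n,1)\ge(n+1)^{-(n+3)/2}$, and $A(n,1)=n^{-n/2+o(n)}$.

*Proof.* By Lemma 2(a), for the lower bound we may take $P,R$ with equal marginals and any threshold function $f$. Let $\ell$ attain $W=W(f)$, and put $\alpha=P(f=1)$ and $\beta=R(f=0)$. Then

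$$1-\beta(W+1)\le\mathbb E_R\ell=\mathbb E_P\ell\le-1+\alpha(W+1). \tag{5}$$

Therefore $(\alpha+\beta)/2\ge1/(W+1)$.

For the upper bound choose $f$ with $W=W_n\ge3$. Let $e$ be the uniform distance from $\sigma$ to the affine functions. The function $2\ell/(W+1)$ shows that $e\le(W-1)/(W+1)$. Dividing a best approximation by $1-e$ shows that $W\le(1+e)/(1-e)$. Hence $e=(W-1)/(W+1)$.

By linear programming duality, there is a function $\delta$ on the cube, orthogonal to all affine functions, with $\sum|\delta|=2$ and $\sum\delta\sigma=2e$. Its positive part $R$ and its negative part $P$ are pmfs with equal marginals, and

$$(\alpha+\beta)/2=(1-e)/2=1/(W+1).$$

By (5), the common mean of $\ell$ lies in $[-1,1]$. Mix both pmfs with a small amount of a strictly positive pmf under which $\ell$ has mean zero. Such a pmf exists because $\ell$ takes both signs. The common mean now lies in $(-1,1)$, so subtracting it changes no sign of $\ell$. Apply Lemma 2(b) and let the mixing weight tend to zero.

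The estimates of $W_n$ are classical, and we recall them using features coded as $\pm1$. At a vertex of the polyhedron $\{\sigma\ell\ge1\}$, the $n+1$ coefficients of $\ell$ solve a nonsingular $\pm1$ system, whose determinant is a multiple of $2^n$. Cramer's rule and Hadamard's inequality give $W_n\le2^{-n}(n+1)^{(n+3)/2}$ (cf. [13]). Thus $W_n+1\le(n+1)^{(n+3)/2}$.

Conversely, Alon and Vũ [1], extending [9], constructed nonsingular $n\times n$ matrices $B$ with entries $\pm1$ such that some row $i$ of $B^{-1}$ contains an entry of modulus $n^{n/2+o(n)}$. Let $\mathbf s\in\{\pm1\}^n$ hold the signs of that row. Define $f$ by the weight vector $B^{-1}\mathbf s$, perturbed slightly to avoid ties. Since $\sigma$ is odd, an optimal $\ell$ in (4) may be replaced by its linear part, with weights $\mathbf w$. Then

$$W(f)\ge w_i=\sum_r(B^{-1})_{ir}(B\mathbf w)_r\ge\sum_r|(B^{-1})_{ir}|\ge n^{n/2+o(n)}.\qquad∎$$

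It is remarked in [11] that NB may err at all four points when both classes have dependent features. With equal priors this cannot happen, for any $n$. Indeed,

$$\sum_{\mathbf x}\big(P(\mathbf x)-R(\mathbf x)\big)L(\mathbf x)=\sum_j(p_j-r_j)\log\frac{p_j(1-r_j)}{r_j(1-p_j)}\ge0.$$

Strict disagreement with the Bayes classifier at every point would therefore force $L\equiv0$. This would require $P>R$ everywhere, which is impossible.

## III. Error-dependency relationship up to 2/n

### A. A bound on the NB accuracy

If $n$ fair exchangeable features have a constant sum, their correlation is $-1/(n-1)$, and $Q$ is slightly below $-2/n$. Weaker dependency cannot cancel the fluctuations of a weighted sum. The difficulty is to turn this into a bound that holds for arbitrarily rare features and arbitrarily uneven weights. We first separate large from small weights, in the spirit of [4].

**Theorem 2.** For $n\ge16$ and $q\le2/n$, $\;A(n,q)\ge1/(1536n^2)$.

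*Proof.* By Lemma 2(a), it suffices to consider strictly positive $(2/n)$-dependent pmfs $P,R$ with common marginals $p_j$, and any threshold function. Represent this function by $\ell=\theta+\sum_jw_jx_j$. We may assume that $\ell$ has no zero on the cube, that all $w_j\ne0$, and, after recoding, that all $p_j\le1/2$. We must show that

$$\varepsilon:=P(\ell>0)+R(\ell<0)\ge1/(768n^2).$$

Assume that $\varepsilon<1/32$, since otherwise there is nothing to prove.

*Step 1: pairs of features.* Under either pmf, and for $i\ne j$, put

$$\alpha=\Pr(x_i=1\mid x_j=1),\qquad\beta=\Pr(x_i=1\mid x_j=0),\qquad\Delta_{ij}=\alpha-\beta.$$

Then $\operatorname{Cov}(x_i,x_j)=p_j(1-p_j)\Delta_{ij}$. Condition (2) confines the odds ratio to $[1/2,2]$, so $\alpha$ and $\beta$ are within a factor of two of each other. As $p_i$ lies between them,

$$\alpha,\beta\le2p_i. \tag{6}$$

With $\bar\alpha=(\alpha+\beta)/2$, condition (2) reads

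$$|\Delta_{ij}|\le\tfrac2n(\alpha+\beta-2\alpha\beta)=\tfrac2n\big(2\bar\alpha(1-\bar\alpha)+\tfrac12\Delta_{ij}^2\big).$$

The middle expression is at most $2/n$. Substituting this bound on the right gives

$$|\Delta_{ij}|\le4\bar\alpha(1-\bar\alpha)/n+4/n^3.$$

Call feature $i$ *rare* if $p_i\le1/8$, and let $\nu$ be the number of rare features. We always have $4\bar\alpha(1-\bar\alpha)\le1$, and by (6) this improves to $3/4$ for rare $i$. Hence, for every $j$,

$$\sum_{i\ne j}|\Delta_{ij}|\le\frac{n-1}n-\frac{\nu-1}{4n}+\frac4{n^2}\le1-\frac{\nu+2}{4n}. \tag{7}$$

*Step 2: removing large weights.* If $\sum p_j\le1/8$, the zero vector has probability at least $7/8$ in both classes, so $\varepsilon\ge7/8$. Thus $\sum p_j>1/8$, and by continuity we can rescale $\ell$ so that

$$U=\sum_j\min\{|w_j|,1\}\,x_j$$

has mean $1/8$. Call feature $j$ *heavy* if $|w_j|\ge1$, and *light* otherwise.

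By Markov's inequality, $U<1/2$ with probability at least $3/4$ in both classes. On this event all heavy features are zero and $|\ell-\theta|<1/2$. So $|\theta|\ge1/2$ would give $\varepsilon\ge3/4$. Therefore $|\theta|<1/2$.

For heavy $j$, (6) gives $\mathbb E(U-x_j\mid x_j=1)\le1/4$. The event $\{x_j=1,\ U-x_j<1/2\}$ thus has probability at least $p_j/2$ in both classes. These events are disjoint, and on the $j$th one $\ell$ has the sign of $w_j$. Using $P$ for the positive weights and $R$ for the negative ones, we obtain

$$h:=\sum_{j\text{ heavy}}p_j\le2\varepsilon<1/16.$$

Put $\ell'=\theta+\sum_{j\text{ light}}w_jx_j$. Its mean is the same in both classes. Exchanging the classes and negating $\ell$ if necessary, assume that this mean is nonnegative. We have

$$P(\ell'>0)\le\varepsilon+h\le3\varepsilon,\qquad\frac1{16}\le\sum_{j\text{ light}}p_j|w_j|=\frac18-h\le\frac18. \tag{8}$$

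*Step 3: the remaining score must fluctuate.* All expectations are now taken under $P$. The function

$$\varphi=\sum_{i\text{ light}}\operatorname{sign}(w_i)(x_i-p_i)$$

has mean zero, and $|\varphi|\le n$. By (7) and (8),

$$\mathbb E(\ell'\varphi)\ge\sum_{j\text{ light}}|w_j|\,p_j(1-p_j)\Big(1-\sum_{i\ne j}|\Delta_{ij}|\Big)\ge\frac{\nu+2}{128n}.$$

Since $\mathbb E\ell'\ge0$, it follows that

$$\mathbb E\max\{\ell',0\}\ge\tfrac12\mathbb E|\ell'|\ge\frac{\nu+2}{256n^2}.$$

The rare light features contribute at most $\nu$ to $\ell'$. By (8), the other light features contribute at most $8\sum_{j\text{ light}}p_j|w_j|\le1$. Hence $\ell'\le\nu+2$ everywhere, and

$$3\varepsilon\ge P(\ell'>0)\ge1/(256n^2).\qquad∎$$

### B. Pairwise independent features

Theorem 2 has the right order even when every $Q$ is zero. We use the classical fact that the majority of pairwise independent fair bits can take one of its values with probability only $O(1/n)$ (cf. [3]). Two further groups of features will override all but a fraction $O(1/n)$ of these exceptional cases.

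In this construction and the next, the features are divided into groups, and only the number of ones in each group is specified. Given these counts, the ones are placed uniformly at random, independently in different groups.

**Theorem 3.** For $n\ge16$, $\;A(n,0)\le72/n^2$.

*Proof.* Let $m=2k$ be the largest even number with $3m-1\le n$. Then $m\ge(n-4)/3\ge n/4\ge4$. We use three groups, of sizes $m$, $m$ and $m-1$, with counts $N_1,N_2,N_3$. Put

$$\pi_1=\frac{m-1}{m(m-2)},\qquad\pi_2=\frac{m-1}{m^2}.$$

Note that $\pi_1>1/m$ and $\pi_1+2\pi_2\le3/4$. Under $P$, draw $(N_1,N_2)$ from the mixture in Table II.

TABLE II. The four components of the mixture

| Weight | Distribution of $(N_1,N_2)$ | $\mathbb EN_1(N_1-1)$ | $\mathbb EN_2(N_2-1)$ | $\mathbb EN_1N_2$ |
|---|---|---|---|---|
| $\pi_1$ | $(k,1)$ with probability $1/k$, otherwise $(0,1)$ | $k-1$ | $0$ | $1$ |
| $\pi_2$ | $(k,0)$ with probability $1/k$, $(0,m)$ with probability $1/m$, otherwise $(0,0)$ | $k-1$ | $m-1$ | $0$ |
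| $\pi_2$ | $(2,2)$ or $(0,0)$, equally likely | $1$ | $1$ | $2$ |
| $1-\pi_1-2\pi_2$ | $(1,1)$ | $0$ | $0$ | $1$ |

Every component has $\mathbb EN_1=\mathbb EN_2=1$. The weighted averages of the last three columns are $(m-1)/m$, $(m-1)/m$ and $1$. So each feature in the first two groups equals one with probability $1/m$, and each pair of them equals $(1,1)$ with probability $1/m^2$. These features are therefore pairwise independent.

When the first component is selected, toss an independent coin with success probability $1/(m\pi_1)$. Let $\mathcal F$ be the event of success, so that $P(\mathcal F)=1/m$. Set $N_3=m-1$ on $\mathcal F$ and $N_3=k-1$ otherwise. Then $D=2N_3-(m-1)$ equals $m-1$ on $\mathcal F$ and $-1$ otherwise. It has mean $0$ and variance $m-1$, so the features of the third group are fair and pairwise independent.

Given the component and the whole third group, each feature of the first two groups still has mean $1/m$. Hence $P$ is pairwise independent.

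The function $\ell=m(N_1-N_2)+D$ is affine in the features, has mean zero, and takes only odd values. It is positive exactly when $N_1>N_2$, or when $N_1=N_2$ and $\mathcal F$ occurs. The second case is impossible, because $N_1\ne N_2$ in the first component. Thus

$$P(\ell>0)=\frac{\pi_1+\pi_2}k=\frac{4(m-1)^2}{m^3(m-2)}\le\frac9{2m^2}\le\frac{72}{n^2}.$$

Obtain $R$ from $P$ by exchanging the first two groups and complementing the third. This preserves the marginals and pairwise independence, and it negates $\ell$. Lemma 2(b) completes the proof. ∎

In these examples the measures $I_{\max}$, $I_{\rm mean}$ and $Q^{\rm diff}_{\max}$ of [11] are all exactly zero. Nevertheless, by (3), the excess error of NB is $1-O(n^{-2})$.

## IV. Error-dependency relationship just above 2/n

### A. Prescribing two moments

We shall construct a score that equals a tiny negative constant almost always, although all correlations are close to $-1/n$. Hadamard matrices generate the tiny constant, an idea that goes back to [1, 9]. Diagonal dominance lets us prescribe the correlations; a related use of it appears in [15].

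**Lemma 3.** Let $M$ be a symmetric matrix and $\boldsymbol\mu$ a vector such that $\operatorname{tr}M\le1$ and

$$d_r:=M_{rr}-\sum_{s\ne r}|M_{rs}|\ge|\mu_r|\quad\text{for all }r.$$

Then there is a random vector $\mathbf y$ with entries in $\{0,\pm1\}$, at most two of them nonzero, such that $\mathbb E\mathbf y=\boldsymbol\mu$ and $\mathbb E\mathbf y\mathbf y^T=M$.

*Proof.* Let $\mathbf e_r$ denote the unit vectors. For $r<s$, give mass $|M_{rs}|/2$ to each of $\pm(\mathbf e_r+\operatorname{sign}(M_{rs})\mathbf e_s)$. Give mass $(d_r\pm\mu_r)/2$ to $\pm\mathbf e_r$. These masses have the required moments and add up to at most $\operatorname{tr}M$. Place the remaining mass at $\mathbf 0$. ∎

### B. The collapse

**Theorem 4.** For $n\ge4096$ and $2/(n-42)\le q\le1$,

$$(n+1)^{-(n+3)/2}\le A(n,q)\le(n/32)^{-n/8192}.$$

*Proof.* The lower bound follows from Theorem 1. Let $k$ be the largest power of two with $4096k\le n$, and put

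$$\lambda=256k,\qquad K=\lambda^k.$$

Since $k>n/8192$, we have $K\ge(n/32)^{n/8192}$. It suffices to prove $A\big(n,2/(n-41)\big)\le1/K$ for even $n$. For odd $n$, we then apply this to $n-1$, which has the same $k$.

*Step 1: the weights.* Let $H$ be the Sylvester–Hadamard matrix of order $k$. It is symmetric, with $H^2=kI$, $H\mathbf e_1=\mathbf 1$ and $H\mathbf 1=k\mathbf e_1$. Let $S$ be the shift given by $S\mathbf e_j=\mathbf e_{j+1}$ for $j<k$ and $S\mathbf e_k=\mathbf 0$. Define

$$V=\begin{pmatrix}16H&-I\\-S&16H\end{pmatrix},\qquad\mathbf a=(\lambda^{-1},\dots,\lambda^{-k})^T,\qquad\mathbf g=\begin{pmatrix}\mathbf a\\16H\mathbf a\end{pmatrix}.$$

Since $\lambda\mathbf a-S\mathbf a=\mathbf e_1$, we have

$$V\mathbf g=\mathbf e_{k+1},\qquad g_k=1/K. \tag{9}$$

All entries of $\mathbf g$ are positive, because $a_1>\sum_{j>1}a_j$. Moreover,

$$\gamma:=256\sum_ig_i=256\sum_ja_j+16\le17.$$

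Put $\rho=1/(n-1-\gamma)$. Then $1/n<\rho\le1/(n-18)\le1/(4000k)$.

*Step 2: the counts.* We construct an integer random vector $\mathbf Z=V^T\mathbf y+\mathbf e_k$ with mean zero and covariance matrix

$$C=64\big((1+\rho)I-256\rho\,\mathbf 1\mathbf 1^T\big). \tag{10}$$

For this, $\mathbf y$ must have mean $\boldsymbol\mu=-V^{-T}\mathbf e_k$ and second moment $M=V^{-T}CV^{-1}+\boldsymbol\mu\boldsymbol\mu^T$. We check the conditions of Lemma 3.

Let $\|\cdot\|$ denote the maximum absolute row sum. Write $V=16\hat H-T$, where $\hat H=\operatorname{diag}(H,H)$. Then $\|\hat H\|=k$ and $\|T\|,\|T^T\|\le1$, so

$$\|VV^T-\lambda I\|\le32k+1<\lambda/7.$$

By the Neumann series, $(VV^T)^{-1}=(I+G)/\lambda$ with $G$ symmetric and $\|G\|\le1/6$. In particular, $V^{-T}=(I+G)V/\lambda$. Directly from the definition of $V$,

$$\|V\mathbf e_k\|_\infty=16,\quad\|V\mathbf e_k\|_1=16k,\quad\|V\mathbf 1\|_\infty\le16k,\quad\|V\mathbf 1\|_1\le34k.$$

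With $\mathbf z=V^{-T}\mathbf 1$, these estimates give

$$\|\boldsymbol\mu\|_\infty\le\frac7{96k},\quad\|\boldsymbol\mu\|_1\le\frac7{96},\quad\|\mathbf z\|_\infty\le\frac7{96},\quad\|\mathbf z\|_1\le\frac{119}{768}.$$

Now

$$M=\frac{1+\rho}{4k}(I+G)-2^{14}\rho\,\mathbf z\mathbf z^T+\boldsymbol\mu\boldsymbol\mu^T.$$

Using $\|\mathbf v\mathbf v^T\|=\|\mathbf v\|_\infty\|\mathbf v\|_1$, we get

$$\Big\|M-\frac{1+\rho}{4k}I\Big\|\le\frac{1+\rho}{24k}+\frac1{20k}+\frac1{100k}\le\frac1{8k}.$$

Therefore $d_r\ge1/(8k)\ge|\mu_r|$ and $\operatorname{tr}M\le3/4+\rho/2<1$. Lemma 3 supplies $\mathbf y$. As $\mathbf y$ has at most two nonzero entries, $|Z_i|\le33$ and $|\mathbf 1^T\mathbf Z|\le32k+1$.

*Step 3: the pmf.* Let $\xi$ be an independent Bernoulli variable with mean $1/K$. Put $\mathbf u=\mathbf 1-\mathbf g$, and define the integer

$$Z_0=y_{k+1}+\xi-\mathbf 1^T\mathbf Z.$$

By (9), $\mathbf g^T\mathbf Z=y_{k+1}+1/K$. Hence

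$$\ell:=Z_0+\mathbf u^T\mathbf Z=\xi-1/K. \tag{11}$$

In particular, $\mathbb EZ_0=0$.

For $i=1,\dots,2k$, take a group of $256$ features containing $128+Z_i$ ones. The remaining $m=n-512k\ge7n/8$ features form group $0$, which contains $m/2+Z_0$ ones. This is possible because $m$ is even and $|Z_0|\le32k+3\le m/2$. Call the resulting pmf $P$.

All its marginals equal $1/2$. Also, $\ell=\sum_jw_j(x_j-\frac12)$, with weight $1$ in group $0$ and weight $u_i$ in group $i$. By (11), $\ell$ has no zero on the support of $P$, and $P(\ell>0)=1/K$.

*Step 4: the dependencies.* Two features from different groups, of sizes $t$ and $t'$ and with centred counts $Z$ and $Z'$, have correlation $4\operatorname{Cov}(Z,Z')/(tt')$. Two features from the same group have correlation $(4\operatorname{Var}Z/t-1)/(t-1)$. By (10), any two features outside group $0$ have correlation $-\rho$.

We have $256\,\mathbf 1^T\mathbf u=512k-\gamma$. The definition of $\rho$ gives $1+\rho-\rho(512k-\gamma)=\rho m$. Hence

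$$(C\mathbf u)_i=64\big(\rho m-(1+\rho)g_i\big).$$

By (11), $\operatorname{Cov}(Z_0,Z_i)=-(C\mathbf u)_i$. So a feature of group $0$ and a feature of group $i$ have correlation

$$-\rho+(1+\rho)g_i/m.$$

This lies in $[-\rho,0]$, since $g_i\le17/256$ and $\rho m\ge7/8$.

Likewise, $\operatorname{Var}Z_0=\mathbf u^TC\mathbf u+\operatorname{Var}\xi$. Two features of group $0$ therefore have correlation

$$-\rho-\frac{256(1+\rho)\,\mathbf u^T\mathbf g-4\operatorname{Var}\xi}{m(m-1)}.$$

The numerator has modulus at most $17(1+\rho)$, so the fraction has modulus at most $23/n^2$. Thus every correlation $\kappa$ satisfies

$$|\kappa|\le\frac1{n-18}+\frac{23}{n^2}\le\frac1{n-41}.$$

For two fair features, $Q=2\kappa/(1+\kappa^2)$. Hence $P$ is $2/(n-41)$-dependent.

Let $R$ be the distribution of $\mathbf 1-\mathbf x$ when $\mathbf x$ is drawn from $P$. It has the same marginals and the same values of $Q$, and $R(\ell<0)=1/K$. Lemma 2(b) gives $A\big(n,2/(n-41)\big)\le1/K$. ∎

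## V. Conclusions

For two equiprobable classes, the pairwise $Q$ statistics control the worst-case accuracy of NB through a sharp threshold. Up to $2/n$, the guaranteed accuracy has order $n^{-2}$, and exact pairwise independence does not improve this order. From $2/(n-42)$ onwards it is $n^{-\Theta(n)}$, as it is when dependency is unrestricted. In particular, no bound on $\Delta E$ that vanishes with the pairwise dependencies can hold for a large number of features.

The lower bounds use only that NB is a threshold function whose weights have the signs of $p_j-r_j$. They therefore also hold for the nearest mean classifier, and for the average of the two class accuracies of NB under unequal priors. The examples are adversarial and have nearly equal marginals in the two classes. They describe what can be guaranteed, and we make no claim about typical data.

We have not optimised the constants. The behaviour inside the window $2/n<q<2/(n-42)$ remains open, as does the constant in the exponent when $2/(n-42)\le q<1$.
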